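\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{The location and worst-case width of the\\ rate monotonic utilization threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rate monotonic schedulability of a large random task set, with deadlines equal to periods, disappears abruptly as utilization grows. Gopalakrishnan stated this as a sharp threshold theorem, conjectured that the threshold interval for $n$ tasks has width $O(1/\sqrt n)$, and asked for the location of the threshold. We settle both questions for independently generated tasks and find the optimal constant in the width. Suppose that utilization is divided uniformly at random among the tasks. For every $n$ and every fixed choice of periods, the breakdown utilization has variance at most $1/(2n)$, and the constant $1/2$ is best possible. The interval over which the probability of schedulability falls from $1-\epsilon$ to $\epsilon$ has worst-case width $(\sqrt2+o(1))\Phi^{-1}(1-\epsilon)/\sqrt n$ over fixed periods, and $(2+o(1))\Phi^{-1}(1-\epsilon)/\sqrt n$ over independent random periods. An explicit formula locates the threshold to within $O(1/\sqrt n)$, uniformly in the periods. For independent periods uniform on $(0,R]$, the threshold is $\sqrt6/\pi$, the transition is asymptotically Gaussian, and the mean breakdown utilization is $\sqrt6/\pi+(0.847\ldots+o(1))n^{-2/3}$. Global rate monotonic scheduling on $o(n/\log n)$ processors has the same threshold per processor.
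\end{abstract}

\section{Introduction}

Real-time systems run recurring tasks that have deadlines, and the simplest summary of such a workload is its utilization. Liu and Layland~\cite{LL} proved that the rate monotonic policy meets all deadlines on one processor if deadlines equal periods and the utilization is at most $\ln 2$. Many task sets remain schedulable well beyond this bound. Lehoczky, Sha and Ding~\cite{LSD} measured this through the \emph{breakdown utilization}, the largest utilization that a task set can reach, and stay schedulable, when all execution times are scaled by one factor. For periods and execution times sampled from fixed distributions, they showed that it converges to a constant as the number $n$ of tasks grows.

Gopalakrishnan~\cite{G} viewed the loss of schedulability as a phase transition. The main theorem of that article states that rate monotonic schedulability has a sharp utilization threshold. It gives neither the location of the threshold nor the speed of the transition. The article estimates the location at about $0.8$ from experiments with uniformly distributed periods, conjectures that the width is $O(1/\sqrt n)$, and lists both questions as open.

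We strengthen that theorem as follows. Throughout, deadlines equal periods. By \emph{uniform shares} we mean that the total utilization is divided uniformly at random among the tasks, independently of the periods.

\begin{itemize}
\item For independently generated tasks, the breakdown utilization is concentrated around an explicit function of the period distributions (Theorem~\ref{th:location}). With uniform or equal shares the error is $O(1/\sqrt n)$, with an absolute constant. The periods may be fixed or random, may have different distributions, and may span a range that grows arbitrarily fast with $n$. This proves the conjecture.
\item We determine the worst-case width asymptotically, including its constant (Theorem~\ref{th:width}). With uniform shares and any fixed periods, the variance of the breakdown utilization is at most $1/(2n)$ for every $n$. The key is a deterministic inequality for the time demand function (Lemma~\ref{lem:moment}).
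\item For independent periods uniform on $(0,R]$, with uniform or equal shares, the threshold is $\sqrt6/\pi\approx0.7797$. We find the limiting shape of the transition and an upward shift of order $n^{-2/3}$ in its mean (Theorem~\ref{th:uniform}).
\item With uniform or equal shares and independent periods, global rate monotonic scheduling on $m=o(n/\log n)$ processors has a sharp threshold at $m$ times the uniprocessor threshold (Theorem~\ref{th:multi}).
\end{itemize}

{\bf Motivation.} A designer who admits workload up to a threshold has to leave a safety margin, often without knowing the periods in advance. Sharpness alone does not say how large the margin must be. Our bounds give margins that are valid for all periods and show which margins cannot be reduced.

Sections~\ref{sec:model} and~\ref{sec:thresholds} describe the model and define thresholds. Section~\ref{sec:measure} contains the deterministic part of the argument, and Section~\ref{sec:sharp} proves the main results. We then treat uniform periods (Section~\ref{sec:uniform}) and aperiodic and multiprocessor workload (Section~\ref{sec:multi}), discuss related work (Section~\ref{sec:related}), and conclude (Section~\ref{sec:conclusions}).

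\section{System and task models}
\label{sec:model}

{\bf Platform model.} Until Section~\ref{sec:multi} there is one preemptive processor. A task with a shorter period has a higher priority, and ties are broken in a fixed order.

{\bf Task model.} Task $\tau_j$, $1\le j\le n$, has period $P_j>0$, execution time $c_j\ge0$ and utilization $u_j=c_j/P_j$. It releases jobs at times $0,P_j,2P_j,\dots$, each due at the next release.

{\bf Random task sets.} Let $(X_1,P_1),\dots,(X_n,P_n)$ be independent pairs with $X_j\ge0$ and $\E X_j^2<\infty$. Let $S=\sum_jX_j$ and assume $\E S>0$. The \emph{share} of $\tau_j$ is $w_j=X_j/S$, or $1/n$ if $S=0$. The task set $\Gamma(U)$ has periods $P_j$ and utilizations $u_j=Uw_j$. We call this the \emph{general model}. The pairs need not have the same distribution, and $X_j$ may depend on $P_j$.

In the \emph{standard model}, the $X_j$ are positive, identically distributed and independent of the periods. Their law does not depend on $n$ and satisfies
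\[ \E X_j=1,\qquad \Var X_j=v,\qquad \E X_j^k\le k!\quad(k\ge2). \]
The periods are independent but otherwise arbitrary; in particular they may be fixed. Exponential $X_j$ give \emph{uniform shares} ($v=1$). Then $(w_j)$ is uniform on the simplex, as with the {\sc UUniSort} generator~\cite{BB}. The choice $X_j=1$ gives \emph{equal shares} ($v=0$). These are the two generators used for periodic tasks in~\cite{G}. The random graph model of that article is covered in Remark~\ref{rem:graph}.

{\bf Notation.} The letter $C$ denotes absolute constants that may change from line to line. We write $\rho f=\int f\,d\rho$, and $\Phi$ is the standard normal distribution function.

\section{Utilization thresholds}
\label{sec:thresholds}

The breakdown utilization $B$ is the largest $U$ for which $\Gamma(U)$ is schedulable. The probability that $\Gamma(U)$ is schedulable is $\mu(U)=\Pr(B\ge U)$.

\begin{definition}[Sharp threshold]
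A sequence $U_n^*$ is a sharp threshold if, for each $0<\epsilon<1$, we have $\mu((1-\epsilon)U_n^*)\to1$ and $\mu((1+\epsilon)U_n^*)\to0$ as $n\to\infty$.
\end{definition}

\begin{definition}[Width]
Let $q_\alpha=\inf\{y:\Pr(B\le y)\ge\alpha\}$. For $0<\epsilon<1/2$, the width of the threshold interval is $\Delta_\epsilon=q_{1-\epsilon}-q_\epsilon$.
\end{definition}

Thus $\mu$ falls from $1-\epsilon$ to $\epsilon$ over an interval of length $\Delta_\epsilon$. Put $z_\epsilon=\Phi^{-1}(1-\epsilon)$.

{\em Our main result is that, in the standard model, the largest possible value of $\sqrt n\,\Delta_\epsilon$ tends to $z_\epsilon\sqrt{2v}$ for fixed periods and to $z_\epsilon\sqrt{2(1+v)}$ for independent random periods.}

\section{Schedulability as a property of measures}
\label{sec:measure}

We represent a task set by the measure $\rho=\sum_ju_j\delta_{P_j}$, which places each utilization at the corresponding period. For $x,t>0$ define
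\[ f_{x,t}(p)=\one[p\le x]\,\frac pt\Big\lceil\frac tp\Big\rceil. \]
Then $t\,\rho f_{x,t}=\sum_{P_j\le x}c_j\lceil t/P_j\rceil=:W_x(t)$ is the work released in $[0,t)$ by tasks with period at most $x$. For any finite measure $\rho$ on $(0,\infty)$, define the \emph{load at level $x$} and the \emph{load} by
\begin{equation}\label{eq:load}
\Lambda_x(\rho)=\inf_{0<t\le x}\rho f_{x,t}=\inf_{x/2<t\le x}\rho f_{x,t},
\qquad \Lambda(\rho)=\sup_{x>0}\Lambda_x(\rho).
\end{equation}
The two infima agree because $\lceil2y\rceil\le2\lceil y\rceil$, so that $f_{x,2t}\le f_{x,t}$.

Let $\cF=\{f_{x,t}:x/2<t\le x\}$. Its members satisfy
\begin{equation}\label{eq:range}
\one[p\le x]\le f_{x,t}(p)\le2.
\end{equation}
Indeed, $p\lceil t/p\rceil\le t+p\le2t$ if $p\le t$, and $p\lceil t/p\rceil=p<2t$ if $t<p\le x$. Let $\cH$ consist of all functions $f-f'$ and $(f-f')^2$ with $f,f'\in\cF\cup\{0\}$, and write $\|\rho-\rho'\|=\sup_{g\in\cH}|\rho g-\rho'g|$.

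For a task set, $W_x$ is a left-continuous step function. Hence the infimum in~\eqref{eq:load} is attained, at a release time or at $x$. Increasing $x$ without reaching a new period cannot increase $\Lambda_x$, so the supremum is attained at a period. For fixed periods, $\Lambda$ is therefore a maximum of minima of finitely many linear forms in the utilizations.

\begin{lemma}\label{lem:load}
A task set $\rho$ is schedulable if and only if $\Lambda(\rho)\le1$. The load is positively homogeneous, lies in $[1,2]$ for probability measures, and satisfies
\[ |\Lambda(\rho)-\Lambda(\rho')|\le\|\rho-\rho'\|,\qquad
0\le\Lambda(\rho+u\delta_p)-\Lambda(\rho)\le2u\quad(u\ge0). \]
The displayed bounds also hold for each $\Lambda_x$.
\end{lemma}

\begin{proof}
The exact test of Lehoczky, Sha and Ding~\cite{LSD} says that a task set is schedulable if and only if, for each period $x$, some $t\in(0,x]$ has $W_x(t)\le t$. This is the first claim. The others follow from~\eqref{eq:load} and~\eqref{eq:range}, with $x\to\infty$ for the lower bound $1$.
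\end{proof}

Inequality~\eqref{eq:range} gives $\rho f^2\le2\rho f$ for all $f\in\cF$. At a time that minimizes the load, the factor $2$ improves to $3/2$. This is the source of the optimal constants.

\begin{lemma}\label{lem:moment}
Let $\rho$ be a task set, and let $t\in(x/2,x]$ attain $\Lambda_x(\rho)$. Then
\[ \rho f_{x,t}^2\le\tfrac32\,\rho f_{x,t}. \]
\end{lemma}

\begin{proof}
Discard the tasks with period greater than $x$; we may assume that some work remains. Rescale time so that $t=1$, and hence $1\le x<2$. Rescale $\rho$ so that $W_x(1)=1$. Minimality of $t$ now says that
\begin{equation}\label{eq:busy}
W_x(s)\ge s\qquad(0<s\le x).
\end{equation}
Task $\tau_j$ releases $k_j=\lceil1/P_j\rceil$ jobs in $[0,1)$, with total work $d_j=k_jc_j$. Its last release in that interval is at $r_j=(k_j-1)P_j$, and its next is at $b_j=k_jP_j=f_{x,1}(P_j)$. We have $\rho f_{x,1}=\sum_jd_j=1$ and $\rho f_{x,1}^2=\sum_jd_jb_j$. So we must show that $\sum_jd_j(b_j-1)\le1/2$. We split $b_j-1$ into its parts before and after $x$.

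Let $1<s\le x$. By~\eqref{eq:busy}, at least $s-1$ units of work are released in $[1,s)$. Only tasks with $b_j<s$ contribute. Each contributes at most $d_j$, because the interval is shorter than $1$. Thus $\sum_{b_j\ge s}d_j\le2-s$, and
\begin{equation}\label{eq:part1}
\sum_jd_j(\min\{b_j,x\}-1)\le\int_1^x(2-s)\,ds=\frac12-\frac{(2-x)^2}2.
\end{equation}

If $b_j>x$, then $k_j\ge2$ because $P_j\le x$. Since $r_j<x$, we get
\[ k_j(b_j-x)=k_jP_j+k_j(r_j-x)\le2r_j+2(r_j-x)=4(r_j-x/2). \]
By~\eqref{eq:busy}, at most $1-s$ units of work are released in $[s,1)$ for $0<s<1$. Thus $\sum_{r_j\ge s}c_j\le1-s$, and
\begin{equation}\label{eq:part2}
\sum_jd_j(b_j-x)_+\le4\sum_jc_j(r_j-x/2)_+\le4\int_{x/2}^1(1-s)\,ds=\frac{(2-x)^2}2.
\end{equation}
Adding~\eqref{eq:part1} and~\eqref{eq:part2} completes the proof.
\end{proof}

\section{Sharpness of utilization thresholds}
\label{sec:sharp}

For a random task set define
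\[ \hat\nu=\sum_jw_j\delta_{P_j},\qquad
\tilde\nu=\frac1{\E S}\sum_jX_j\delta_{P_j},\qquad
\nu=\E\tilde\nu,\qquad
\kappa^2=\frac{\sum_j\E X_j^2}{(\E S)^2}. \]
The probability measure $\nu$ is the period distribution weighted by utilization. In the standard model it is the average of the laws of the $P_j$, and $\kappa^2\le2/n$. Lemma~\ref{lem:load} gives $B=1/\Lambda(\hat\nu)$. We will show that the threshold is
\begin{equation}\label{eq:ustar}
U^*=\frac1{\Lambda(\nu)}
=\bigg(\sup_{x>0}\ \inf_{0<t\le x}\ \frac1t\int_{(0,x]}p\Big\lceil\frac tp\Big\rceil\,d\nu(p)\bigg)^{-1}.
\end{equation}

\subsection{Preliminaries}

We use four standard inequalities, all of which can be found in~\cite{BLM}.\footnote{Our suprema and infima are of Borel functions over Borel sets of real parameters. By one-sided continuity, those in~\eqref{eq:load} can be restricted to rational parameters. We work on a complete probability space.}
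\begin{itemize}
\item \emph{Symmetrization.} The expected supremum of the absolute value of a centered sum of independent processes is at most twice that of the uncentered sum with independent random signs $\varepsilon_j$ attached.
\item \emph{Dudley's bound.} If $A\subset\mathbb R^n$ lies within distance $r$ of $0$ and is covered by $N(\eta)$ balls of radius $\eta$, then $\E\sup_{a\in A}|\sum_j\varepsilon_ja_j|\le C\int_0^r\sqrt{\log(2N(\eta))}\,d\eta$.
\item \emph{Efron--Stein.} If $Z$ is a function of independent variables and $Z_j'$ is obtained by resampling the $j$th, then $\Var Z\le\frac12\sum_j\E(Z-Z_j')^2$.
\item \emph{Gaussian isoperimetry.} For $z\ge0$, a $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $\sigma z$ with probability at most $1-\Phi(z)$.
\end{itemize}

The number of times examined by the exact test is unbounded when the periods are far apart. The next lemma shows that, to a given accuracy, only boundedly many of them are different.

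\begin{lemma}\label{lem:cover}
For every probability measure $Q$ on $(0,\infty)$ and every $0<\eta\le1$, the class $\cH$ is a union of at most $C\eta^{-10}$ sets of $L^2(Q)$-diameter at most $\eta$.
\end{lemma}

\begin{proof}
Put $K=\lceil1/\eta\rceil$. Let $g(y)=\min\{2,\lceil y\rceil/y\}$ for $0<y\le K$, and $g(y)=1$ for $y>K$. Each $f_{x,t}\in\cF$ is uniformly within $\eta$ of $\bar f_{x,t}(p)=\one[p\le x]g(t/p)$.

Let $V(y)\le2K$ be the total variation of $g$ on $(0,y]$. The increments of the nondecreasing function $\bar V(t)=\int V(t/p)\,dQ(p)$ bound the $L^1(Q)$ distances between the functions $p\mapsto g(t/p)$. Group the pairs $(x,t)$ by the integer parts of $Q((0,x])/\eta^2$ and $\bar V(t)/\eta^2$. There are at most $C\eta^{-5}$ groups. Within a group, the functions $\bar f_{x,t}$ differ by at most $3\eta^2$ in $L^1(Q)$ and by at most $2$ pointwise. The corresponding $f_{x,t}$ therefore differ by at most $(\sqrt6+2)\eta$ in $L^2(Q)$.

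Taking differences squares the number of groups, up to a constant factor, and squaring is $4$-Lipschitz on $[-2,2]$. Rescaling $\eta$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:max}
Let $(Y_j,P_j)$ be independent pairs with $\E Y_j^2<\infty$, let $\cG\subseteq\cH$, and put $Z=\sup_{g\in\cG}|\sum_j(Y_jg(P_j)-\E[Y_jg(P_j)])|$. Then
\[ \E Z\le C\Big(\sum_j\E Y_j^2\Big)^{1/4}\Big(\E\sup_{g\in\cG}\sum_jY_j^2g(P_j)^2\Big)^{1/4},
\qquad \E Z^2\le C\sum_j\E Y_j^2. \]
\end{lemma}

\begin{proof}
Symmetrize and condition on the pairs. Let $R^2=\sum_jY_j^2$, which we may assume positive. Put $Q=R^{-2}\sum_jY_j^2\delta_{P_j}$ and $r=\sup_{g\in\cG}\|g\|_{L^2(Q)}\le4$. By Dudley's bound and Lemma~\ref{lem:cover}, the conditional expectation is at most
\[ CR\int_0^r\sqrt{\log(C/\eta)}\,d\eta\le CR\sqrt r=C(R^2)^{1/4}(R^2r^2)^{1/4}. \]
H\"older's inequality gives the first claim. Since $|g|\le4$, that claim implies $(\E Z)^2\le C\sum_j\E Y_j^2$, and Efron--Stein gives the same bound for $\Var Z$.
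\end{proof}

Lemma~\ref{lem:max} gives $\E\|\tilde\nu-\nu\|^2\le C\kappa^2$. Also $\tilde\nu=(S/\E S)\hat\nu$, so $\|\hat\nu-\tilde\nu\|\le4|1-S/\E S|$. Since $\Var(S/\E S)\le\kappa^2$, we obtain
\begin{equation}\label{eq:uniform}
\E\|\hat\nu-\nu\|^2\le C\kappa^2.
\end{equation}

\subsection{Main results}

\begin{theorem}[Location]\label{th:location}
\leavevmode
\begin{enumerate}
\item[(a)] In the general model, $\E(B-U^*)^2\le C\kappa^2$. In particular, $U^*$ is a sharp threshold whenever $\kappa\to0$.
\item[(b)] In the standard model, $\bar U=1/\E\Lambda(\tilde\nu)$ satisfies $|\bar U-U^*|\le C/\sqrt n$. For all $n$ and $0<\epsilon<1$,
\[ \mu((1-\epsilon)\bar U)\ge1-e^{-n\epsilon^2/6},\qquad
\mu((1+\epsilon)\bar U)\le e^{-n\epsilon^2/6}. \]
\end{enumerate}
\end{theorem}

\begin{proof}
The map $y\mapsto1/y$ is $1$-Lipschitz on $[1,\infty)$. So Lemma~\ref{lem:load} gives $|B-U^*|\le\|\hat\nu-\nu\|$, and (a) follows from~\eqref{eq:uniform} and $U^*\ge1/2$. In the same way, $\E\Lambda(\tilde\nu)\ge1$ gives $\bar U\le1$ and $|\bar U-U^*|\le\E\|\tilde\nu-\nu\|\le C/\sqrt n$.

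For the tail bounds, let $U=(1\pm\epsilon)\bar U$. We may assume $U\le1$, since otherwise $\mu(U)=0$. Put
\[ F=U\Lambda\Big(\sum_jX_j\delta_{P_j}\Big)-S. \]
Then $\Gamma(U)$ is schedulable exactly when $F\le0$, and $\E F=\pm n\epsilon$. Let $F_j$ be the value of $F$ with $X_j$ replaced by $0$. It does not depend on $(X_j,P_j)$, and $|F-F_j|\le X_j$ by Lemma~\ref{lem:load}.

Write $\E_j$ for expectation given the first $j$ pairs, and let $\xi_j=\E_j(F-F_j)$. Then $|\xi_j|\le X_j$ and $\E_jF-\E_{j-1}F=\xi_j-\E_{j-1}\xi_j$. For $|\theta|<1$,
\[ \log\E_{j-1}e^{\theta(\xi_j-\E_{j-1}\xi_j)}
\le\E_{j-1}(e^{\theta\xi_j}-1-\theta\xi_j)
\le\sum_{k\ge2}\frac{|\theta|^k\E X_j^k}{k!}\le\frac{\theta^2}{1-|\theta|}. \]
With $|\theta|=\epsilon/3$ this gives $\E e^{\theta(F-\E F)}\le e^{n\epsilon^2/6}$. By Markov's inequality, each of the events $F-\E F\ge n\epsilon$ and $F-\E F\le-n\epsilon$ has probability at most $e^{-n\epsilon^2/6}$.
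\end{proof}

Theorem~\ref{th:location} already gives $\Delta_\epsilon=O(1/\sqrt n)$ in the standard model. We now find the best constant.

\begin{theorem}[Width]\label{th:width}
\leavevmode
\begin{enumerate}
\item[(a)] With uniform shares, for every $n$ and all fixed periods,
\[ \Var B\le\frac1{2n}. \]
No constant smaller than $1/2$ is valid for all $n$ and all periods.
\item[(b)] In the standard model, fix the law of the $X_j$ and fix $0<\epsilon<1/2$. Then
\[ \lim_{n\to\infty}\sqrt n\,\sup\Delta_\epsilon=z_\epsilon\sqrt{2\gamma}. \]
Here $\gamma=v$ if the supremum is over all fixed periods, and $\gamma=1+v$ if it is over all laws of independent periods.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the upper bound in (a)]
Let $z$ be uniform on the unit sphere of $\mathbb C^n=\mathbb R^{2n}$. Then $w_j=|z_j|^2$ are uniform shares, and $L=\Lambda(\hat\nu)$ is a Lipschitz function of $z$. Recall that $L$ is built from finitely many linear forms in $w$. Away from the null set where two distinct forms agree, $L$ coincides locally with $\sum_jf(P_j)|z_j|^2$, where $f=f_{x,t}$, the level $x$ is maximizing and $t$ attains $\Lambda_x(\hat\nu)$. The spherical gradient has components $2(f(P_j)-L)z_j$. By Lemma~\ref{lem:moment} and $L\ge1$,
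\[ |\nabla B|^2\le|\nabla L|^2=4(\hat\nu f^2-L^2)\le4\big(\tfrac32L-L^2\big)\le2. \]
Spherical harmonics of degree $k$ have Laplace eigenvalue $k(k+2n-2)$. Since $B$ is an even function of $z$, the expansion of $B-\E B$ contains only degrees $k\ge2$. Hence $\Var B\le\E|\nabla B|^2/(4n)\le1/(2n)$.
\end{proof}

\begin{proof}[Proof of the upper bound in (b)]
Take a sequence of models along which $\sqrt n\,\Delta_\epsilon$ tends to $\limsup_n\sqrt n\sup\Delta_\epsilon$. We may pass to subsequences freely. The measure $\nu$ depends on $n$. Put
\[ \lambda=\Lambda(\nu),\qquad T_n=\sqrt n\,(\Lambda(\hat\nu)-\lambda),\qquad G(f)=\sqrt n\,(\hat\nu f-\nu f). \]

\emph{Step 1: linearization.} Let
\[ G^0(f)=n^{-1/2}\sum_jX_j(f(P_j)-\nu f)=(S/n)\,G(f). \]
By~\eqref{eq:uniform}, $\sup_{\cF}|G-G^0|\to0$ in probability. The variable $G^0(f)$ has mean zero, and
\begin{equation}\label{eq:var}
\Var G^0(f)\le\gamma\,(\nu f^2-(\nu f)^2).
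\end{equation}
Equality holds for fixed periods with $\gamma=v$, and for identically distributed periods with $\gamma=1+v$. The terms $X_j(f(P_j)-\nu f)$ have bounded third moments. So Lyapunov's central limit theorem applies jointly to any fixed number of functions in $\cF$, which may vary with $n$, whenever the covariances converge.

\emph{Step 2: nearby functions fluctuate together.} Let $\cG_\delta$ be the set of $g=f-f'$ with $f,f'\in\cF$ and $\nu g^2\le\delta^2$. The second bound of Lemma~\ref{lem:max}, applied to the squares $g^2$ with $Y_j=X_j^2$, gives
\[ \E\sup_{g\in\cG_\delta}\sum_jX_j^2g(P_j)^2\le2n\delta^2+C\sqrt n. \]
We have $G^0(g)=\sqrt n\,(\tilde\nu g-\nu g)-\nu g\,(S-n)/\sqrt n$ and $|\nu g|\le\delta$. The first bound of Lemma~\ref{lem:max} therefore yields
\begin{equation}\label{eq:equi}
\limsup_n\ \E\sup_{g\in\cG_\delta}|G^0(g)|\le C\sqrt\delta\qquad(0<\delta\le1).
\end{equation}

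\emph{Step 3: only functions of small variance matter.} Define
\[ \cF_n=\{f\in\cF:\nu f^2\le\tfrac32\nu f+n^{-1/4}\},\qquad
\cF_n'=\{f\in\cF_n:|\nu f-\lambda|\le n^{-1/4}\}. \]
By~\eqref{eq:uniform}, the event $\|\hat\nu-\nu\|\le n^{-1/4}/3$ has probability $1-o(1)$. On this event, Lemma~\ref{lem:moment} applied to $\hat\nu$ shows that every level has a minimizer in $\cF_n$. Thus
\[ T_n=\sup_x\ \inf_{t\in(x/2,x]:\,f_{x,t}\in\cF_n}\big[\sqrt n\,(\nu f_{x,t}-\lambda)+G(f_{x,t})\big]. \]
On the same event $|T_n|\le\frac13n^{1/4}$. A term with $f_{x,t}\notin\cF_n'$ has absolute value greater than $\frac23n^{1/4}$, and the same sign, with or without the summand $G(f_{x,t})$. Truncation at $\pm\frac23n^{1/4}$ commutes with suprema and infima, so deleting all these summands does not change $T_n$.

With probability $1-o(1)$, then, $T_n$ equals a deterministic function of $(G(f))_{f\in\cF_n'}$ that is $1$-Lipschitz for the supremum norm. Since $\lambda\ge1$, inequality~\eqref{eq:var} gives, uniformly over $f\in\cF_n'$,
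\begin{equation}\label{eq:half}
\Var G^0(f)\le\gamma\big(\tfrac32\lambda-\lambda^2\big)+o(1)\le\gamma/2+o(1).
\end{equation}

\emph{Step 4: Gaussian comparison.} Fix $0<\eta<\epsilon/2$. For any $\delta$, Lemma~\ref{lem:cover} provides $f_1,\dots,f_N\in\cF_n'$, with $N$ independent of $n$, such that each $f\in\cF_n'$ is within $\delta$ of some $f_i$ in $L^2(\nu)$. In the function from Step~3, replace each $G(f)$ by the corresponding $G^0(f_i)$. If $\delta$ is small enough, Step~1 and~\eqref{eq:equi} give, for large $n$,
\[ \Pr(|T_n-\psi_n(V_n)|>\eta)\le\eta,\qquad V_n=(G^0(f_i))_{i\le N}, \]
where $\psi_n:\mathbb R^N\to\mathbb R$ is deterministic and $1$-Lipschitz for the maximum norm.

Along a subsequence, $\psi_n-\psi_n(0)$ converges locally uniformly to some $\psi$, by the Arzel\`a--Ascoli theorem. Along a further subsequence, $V_n$ converges in law to $AZ$, where $Z$ is a standard Gaussian vector and $A$ is a matrix. By~\eqref{eq:half}, the rows of $A$ have Euclidean norm at most $\sigma=\sqrt{\gamma/2}$. Hence $\psi(AZ)$ is a $\sigma$-Lipschitz function of $Z$. Let $a$ be its median. By Gaussian isoperimetry, for large $n$ each of the two events
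\[ \pm(T_n-\psi_n(0)-a)>\sigma z_{\epsilon-2\eta}+2\eta \]
has probability less than $\epsilon$. The map from $\Lambda(\hat\nu)$ to $B$ is monotone and $1$-Lipschitz, so $\sqrt n\,\Delta_\epsilon\le2\sigma z_{\epsilon-2\eta}+4\eta$ along the subsequence. Letting $\eta\to0$ bounds the limit superior by $2\sigma z_\epsilon=z_\epsilon\sqrt{2\gamma}$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
We perturb the critical task sets of Liu and Layland~\cite{LL} and add one long period. Fix a large integer $K$. For $0\le i<K$ let $p_i=1+i/K$. Put $e_0=2/K$ and $e_i=1/K$ for $i\ge1$. Let $\rho$ have mass $e_i/p_i$ at $p_i$. The total of these masses tends to $\ln2<1$ as $K\to\infty$. Make $\rho$ a probability measure by placing the remaining mass at $(2K)!$, which is an integer multiple of every $p_i$.

The load at level $(2K)!$ is $1$. For $k<K-1$, the choice $t=1$ shows that the load at level $p_k$ is at most $(k+2)/K\le1$. At level $p_{K-1}$ the candidate times are $p_0,\dots,p_{K-1}$. The time $p_0=1$ gives the value $1+1/K$, and $p_i$ gives the larger value $1+2/(K+i)$ for $i\ge1$.

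So both the maximizing level and its minimizing time are unique. For all probability measures $\rho'$ on the same points that are close enough to $\rho$, it follows that $\Lambda(\rho')=\rho'f$ with $f=f_{p_{K-1},1}$. Moreover,
\[ \rho f=1+\frac1K,\qquad \rho f^2=\sum_ie_ip_i=\frac32+\frac1{2K}. \]
Take either fixed periods on these points whose empirical law tends to $\rho$, or independent periods with law $\rho$. By Step~1 and the delta method, $\sqrt n\,(B-U^*)$ converges to a centered normal law with variance
\[ \gamma\,\frac{\rho f^2-(\rho f)^2}{(\rho f)^4}. \]
This tends to $\gamma/2$ as $K\to\infty$, which proves the lower bound in (b). Variance is lower semicontinuous under convergence in law, so the constant in (a) is also optimal.
\end{proof}

\begin{remark}[Task set graphs]\label{rem:graph}
In the graph model of~\cite{G}, each task receives each of $M\ge n$ utilization quanta independently with probability $p$. Thus $u_j=X_j=\mathrm{Bin}(M,p)/M$, the expected utilization is $U=np$, and the task set is schedulable exactly when $S\le B$. The measure $\nu$ does not depend on $p$. Also $\kappa^2\le1/n+1/(MU)$ and $\Var S\le U/M$. For $1/4\le U\le2$, Theorem~\ref{th:location}(a) gives $\E[(S-B)-(U-U^*)]^2\le C/n$. By Chebyshev's inequality and monotonicity in $p$, this model also has threshold $U^*$ and width $O(1/\sqrt n)$.
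\end{remark}

\section{Uniform periods and discussion}
\label{sec:uniform}

\subsection{Threshold behavior}

Let $\mathbb W$ be a standard two-sided Brownian motion, let $\zeta$ be the Riemann zeta function, and put
\begin{gather*}
t_0=\zeta(2)^{-1/2}=\frac{\sqrt6}\pi,\qquad
\sigma_0^2=\frac{t_0^2}3\big(2t_0+\zeta(3)t_0^3-2\big)\approx0.02617,\\
\beta=\E\max_y\big(\mathbb W(y)-y^2/2\big)=0.99619\ldots
\end{gather*}
The numerical value of $\beta$ is from~\cite{JLM}.

\begin{theorem}\label{th:uniform}
In the standard model with periods uniform on $(0,R]$, the threshold is $U^*=\sqrt6/\pi$. For every real $y$, as $n\to\infty$,
\[ \mu\Big(\frac{\sqrt6}\pi+\frac y{\sqrt n}\Big)\to1-\Phi\Big(\frac y{\sigma_0\sqrt{1+v}}\Big). \]
Furthermore,
\[ \E B=\frac{\sqrt6}\pi+\beta\,t_0^3\Big(\frac{(1+v)\zeta(3)}n\Big)^{2/3}+o(n^{-2/3}). \]
\end{theorem}

The proof uses two facts about the empirical process $\mathbb G_nh=n^{-1/2}\sum_j(h(\omega_j)-\E h(\omega_j))$ of an i.i.d.\ sample. A bracket is the set of functions lying between two given functions, and its size is their $L^2$ distance. An envelope of a class bounds the absolute values of all its members. If a class is covered by $N(\eta)$ brackets of size $\eta$, put $I(\delta)=\int_0^\delta\sqrt{1+\log N(\eta)}\,d\eta$.
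\begin{itemize}
\item[(E1)] A class with envelope $H$ satisfies $\E\sup_h|\mathbb G_nh|\le C\,I(\|H\|_2)$ \cite[Corollary~19.35]{vdV}.
\item[(E2)] Let classes $\{h_{n,y}\}$ be indexed by a compact interval, with envelopes $H_n$ such that $\E H_n^2=O(1)$ and $\E H_n^2\one[H_n>\eta\sqrt n]\to0$ for all $\eta>0$. Suppose that $I_n(\delta_n)\to0$ and $\sup_{|y-y'|<\delta_n}\|h_{n,y}-h_{n,y'}\|_2\to0$ whenever $\delta_n\downarrow0$. If the covariances converge, then $\mathbb G_nh_{n,y}$ converges in law, in the supremum norm, to the corresponding Gaussian process \cite[Theorem~19.28]{vdV}.
\end{itemize}

\begin{proof}
By scaling we may take $R=1$.

\emph{Step 1: the location.} We have $\lceil t/p\rceil=1+\sum_{k\ge1}\one[p<t/k]$. For $0<t\le x\le1$ this gives
\begin{equation}\label{eq:parabola}
\nu f_{x,t}=\frac{x^2+\zeta(2)t^2}{2t}=\frac x{t_0}+\frac{(t-xt_0)^2}{2t_0^2t}.
\end{equation}
Thus $\Lambda_x(\nu)=x/t_0$. For a measure on $(0,1]$, no level above $1$ has a larger load than level $1$. Hence $U^*=t_0$.

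Write $a_t=f_{1,t}$ for $1/2<t\le1$. The identity $\lceil t/p\rceil^2=1+\sum_{k\ge1}(2k+1)\one[p<t/k]$ gives $\nu a_t^2=\big(1+(2\zeta(2)+\zeta(3))t^3\big)/(3t^2)$. Therefore
\begin{equation}\label{eq:sigma}
t_0^4\big(\nu a_{t_0}^2-(\nu a_{t_0})^2\big)=\sigma_0^2.
\end{equation}

\emph{Step 2: reduction to one level.} Suppose that $\|\hat\nu-\nu\|$ is below a sufficiently small absolute constant. By~\eqref{eq:uniform}, this fails with probability $O(1/n)$. By~\eqref{eq:parabola}, a minimizer $\hat t$ of $\hat\nu a_t$ is then at most $0.9$, and all levels $x<0.9$ have a smaller load than level $1$. For $0.9\le x\le1$ we have $\Lambda_x(\hat\nu)\le\hat\nu f_{x,\hat t}\le\hat\nu a_{\hat t}$. Hence $\Lambda(\hat\nu)=\min_t\hat\nu a_t$.

Define
\[ Y(t)=\frac1n\sum_jX_j\Big(a_t(P_j)-\frac1{t_0}\Big)=\frac Sn\Big(\hat\nu a_t-\frac1{t_0}\Big),
\qquad D=Y(t_0)-\min_tY(t). \]
The quantities $\min_tY(t)$ and $\min_t\hat\nu a_t-1/t_0$ differ by at most $|S/n-1|\,\|\hat\nu-\nu\|$, which has mean $O(1/n)$. Expanding $B=1/\Lambda(\hat\nu)$ about $\Lambda(\nu)=1/t_0$ and using~\eqref{eq:uniform} for the remainder, we get
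\begin{equation}\label{eq:expand}
\E\big|B-t_0+t_0^2Y(t_0)-t_0^2D\big|=O(1/n).
\end{equation}
By~\eqref{eq:sigma}, $t_0^2Y(t_0)$ is an average of centered i.i.d.\ variables with variance $(1+v)\sigma_0^2$. Since $D\ge0$, both remaining claims follow from~\eqref{eq:expand} once we prove
\begin{equation}\label{eq:D}
n^{2/3}\,\E D\to\beta\,t_0\big((1+v)\zeta(3)\big)^{2/3}.
\end{equation}

\emph{Step 3: the local process.} For $t=t_0+yn^{-1/3}\in(1/2,1]$, put
\[ h_{n,y}(X,P)=n^{1/6}X\,(a_{t_0}(P)-a_t(P)),\qquad Z_n(y)=\mathbb G_nh_{n,y}. \]
All suprema over $y$ below are restricted to this range. By~\eqref{eq:parabola},
\begin{equation}\label{eq:local}
n^{2/3}D=\sup_y\Big(Z_n(y)-\frac{y^2}{2t_0^2(t_0+yn^{-1/3})}\Big).
\end{equation}

Let $1/2<t<t'\le1$ and $\ell=t'-t$, and put $J(p)=p\,\#\{k\ge1:t\le kp<t'\}$. Then
\begin{equation}\label{eq:increment}
a_{t'}-a_t=\frac{J-\ell a_t}{t'},\qquad 0\le J(p)\le p+\ell,\qquad \nu J=\frac{\zeta(2)(t'^2-t^2)}2=O(\ell).
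\end{equation}
If $p\ge\ell$, the count is $0$ or $1$, so $J^2=pJ$. If $p<\ell$, both $J^2$ and $pJ$ are $O(\ell^2)$. Consequently
\[ \nu J^2=\sum_{k\ge1}\int_{t/k}^{t'/k}p^2\,dp+O(\ell^3)=\zeta(3)\,t'^2\ell+O(\ell^2), \]
and $\nu(a_{t'}-a_t)^2=\zeta(3)\ell+O(\ell^2)$. It follows that
\[ \Var(Z_n(y)-Z_n(y'))\to\alpha^2|y-y'|,\qquad\text{where }\alpha^2=(1+v)\zeta(3). \]
Since $Z_n(0)=0$, the covariances converge to those of $\alpha\mathbb W$.

By~\eqref{eq:increment}, the oscillation of $a_s(p)$ over $s\in[t,t']$ is at most $2J(p)+4\ell$. This function is bounded and has squared $L^2(\nu)$ norm $O(\ell)$. Hence $\|h_{n,y}-h_{n,y'}\|_2^2\le C|y-y'|$, and the class $\{h_{n,y}:|y|\le r\}$ is covered by $C(1+r/\eta^2)$ brackets of size $\eta$. It has an envelope with $\E H_n^2\le Cr$ and $\E H_n^3\le Crn^{1/6}$. The last bound is $o(\sqrt n)$, which verifies the envelope condition in (E2). So $Z_n$ converges in law to $\alpha\mathbb W$ on each compact interval. From (E1) and Efron--Stein we also obtain, for all $n$ and $r\ge1$,
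\begin{equation}\label{eq:Zbound}
\E\sup_{|y|\le r}Z_n(y)^2\le Cr.
\end{equation}

\emph{Step 4: convergence of the mean.} Restrict the supremum in~\eqref{eq:local} to $|y|\le r$. By Step~3 and the uniform integrability given by~\eqref{eq:Zbound}, its mean tends to
\[ \E\max_{|y|\le r}\big(\alpha\mathbb W(y)-y^2/(2t_0^3)\big). \]
The restricted supremum is nonnegative, and the term subtracted in~\eqref{eq:local} is at least $y^2/2$. Apply $(a-b)_+\le a^2/(4b)$ and~\eqref{eq:Zbound} on each range $2^ir\le|y|\le2^{i+1}r$. This shows that the restriction changes the mean by at most
\[ \sum_{i\ge0}\frac{C\,2^{i+1}r}{(2^ir)^2}\le\frac Cr, \]
uniformly in $n$. Letting $r\to\infty$ and using Brownian scaling, we get
\[ n^{2/3}\,\E D\to\E\max_y\big(\alpha\mathbb W(y)-y^2/(2t_0^3)\big)=\alpha^{4/3}t_0\beta. \]
This is~\eqref{eq:D}.
\end{proof}

\subsection{Some comparisons}

The experiments in~\cite{G} draw periods uniformly from $[1,10^5]$. That law is at total variation distance $10^{-5}$ from the uniform law on $(0,10^5]$. By~\eqref{eq:range}, its threshold is within $2\cdot10^{-5}$ of $\sqrt6/\pi$. A utilization of $0.8$ is therefore \emph{above} the threshold: in this setting, the probability of schedulability at $0.8$ tends to zero.

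The second-order term is consistent with the higher values seen in those experiments, which use at most $64$ tasks. For uniform shares, Theorem~\ref{th:uniform} gives a mean of about $0.7797+0.847n^{-2/3}$ and a Gaussian scale of about $0.229/\sqrt n$. At $n=64$ these asymptotic expressions equal $0.833$ and $0.029$, and the reported transition lies between $0.8$ and $0.9$. The experiments also show a sharper transition for equal shares. In the limit it is narrower by a factor of exactly $\sqrt2$.

Gopalakrishnan also asks how the threshold relates to the figure of $0.88$ in~\cite{LSD}. There, execution times rather than utilizations are drawn independently of the periods. This is the general model with $X_j=c_j/P_j$, and periods uniform on $[1,R]$ give $d\nu=dp/(p\ln R)$. For $1\le x\le R$ and $t\le x$,
\[ (\ln R)\,\nu f_{x,t}=\frac{x-1-\lfloor t\rfloor}t+\sum_{1\le k\le t}\frac1k. \]
This is smallest at $t=\lfloor x\rfloor$, and the minimum increases with $x$. For an integer $R\ge2$ we recover the limit $\ln R/\sum_{k<R}k^{-1}$ of~\cite{LSD}, which is about $0.89$ at $R=100$. The two figures are thus values of the same functional~\eqref{eq:ustar} at differently weighted period distributions.

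\section{Aperiodic workload and multiprocessors}
\label{sec:multi}

Now let there be $m$ identical processors. Global rate monotonic scheduling runs the $m$ highest-priority tasks with pending work, or all of them if there are fewer. A release pattern is \emph{sporadic} if releases occur at nonnegative times and those of $\tau_j$ are at least $P_j$ apart, each job being due $P_j$ after its release. The first half of the next lemma is the bounded carry-in argument of Baruah~\cite{Baruah} and Guan et al.~\cite{Guan}, stated in terms of the load.

\begin{lemma}\label{lem:multi}
Let $\rho$ be a task set whose largest task utilization is $u$.
\begin{enumerate}
\item[(a)] If $\Lambda(\rho)\le m-4(m-1)u$, all deadlines are met under every sporadic release pattern.
\item[(b)] If all deadlines are met under the periodic releases of Section~\ref{sec:model}, then $\Lambda(\rho)\le m+2(m-1)u$.
\end{enumerate}
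\end{lemma}

\begin{proof}
Discard tasks with zero utilization and number the others by decreasing priority.

(a) Suppose that $\tau_k$ is the highest-priority task to miss a deadline, and that its first late job is released at $r$. Let $r_0\le r$ be the earliest time such that all processors run higher-priority tasks throughout $[r_0,r)$. Just before $r_0$, at most $m-1$ of those tasks have pending work, with one job each. So they carry at most $(m-1)uP_k$ units of work past $r_0$.

Let $t\in(P_k/2,P_k]$ attain $\Lambda_{P_k}(\rho)$. In $[r_0,r_0+t)$ the late job runs for less than $c_k$, and at all other times every processor runs a higher-priority task. Hence
\[ m(t-c_k)<W_{P_k}(t)-c_k+(m-1)uP_k. \]
Since $c_k\le uP_k$ and $P_k<2t$, this gives $m<\Lambda_{P_k}(\rho)+4(m-1)u$, a contradiction.

(b) Let $x$ be a period. Let $t\le x$ be the completion time of the first job of the lowest-priority task with that period. Just before $t$ this job is running, so at most $m-1$ higher-priority tasks have pending work. Delete them to obtain $\rho'$. The remaining tasks with period at most $x$ have completed by time $t$ all the work that they released in $[0,t)$. Thus $\Lambda_x(\rho')\le m$, and Lemma~\ref{lem:load} gives $\Lambda_x(\rho)\le m+2(m-1)u$.
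\end{proof}

\begin{theorem}\label{th:multi}
In the standard model, let $\mu_m(U)$ be the probability that $\Gamma(mU)$ is schedulable by the global rate monotonic policy on $m$ processors. Schedulability may refer either to the periodic releases of Section~\ref{sec:model} or to all sporadic release patterns.
\begin{enumerate}
\item[(a)] If $m=o(n/\log n)$, the value $U^*$ in~\eqref{eq:ustar} is a sharp threshold for $\mu_m$.
\item[(b)] If $m=o(\sqrt n/\log n)$ and the periods are uniform on $(0,R]$, then $\mu_m$ has the Gaussian limit stated for $\mu$ in Theorem~\ref{th:uniform}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w=\max_jw_j$. The task set $\Gamma(mU)$ has load $mU/B$ and largest task utilization $mUw$. If $U\le B-4mw$, then $U(1/B+4mw)\le1$, and Lemma~\ref{lem:multi}(a) shows that it is schedulable. Conversely, if it is schedulable, then $U\le1$, and Lemma~\ref{lem:multi}(b) gives $U\le B+2mw$. Hence
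\[ \Pr(B\ge U+4mw)\le\mu_m(U)\le\Pr(B\ge U-2mw). \]
Since $\E e^{X_j/2}\le2$ and $S/n\to1$ in probability, we have $w\le C(\log n)/n$ with probability $1-o(1)$. The claims now follow from Theorems~\ref{th:location} and~\ref{th:uniform}.
\end{proof}

\begin{remark}[Aperiodic job streams]
A job stream in the sense of~\cite{G} has releases separated by at least its relative deadline $D_j$, so it is a sporadic task with $P_j=D_j$. For $m=1$, Lemma~\ref{lem:multi} shows that deadline monotonic scheduling succeeds for all arrival patterns exactly when $\Lambda\le1$. Theorems~\ref{th:location}--\ref{th:uniform} therefore apply to this property, with $U=\sum_jc_j/D_j$. They do not locate the threshold for a single random arrival pattern.
\end{remark}

\section{Related work}
\label{sec:related}

The closest works are those of Gopalakrishnan~\cite{G} and of Lehoczky, Sha and Ding~\cite{LSD}. The first supplies the threshold formulation and the questions answered here, and anticipates an extension to multiprocessors. Its argument uses the criterion of Friedgut and Bourgain~\cite{F}; our proofs do not depend on it.

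The exact test, the breakdown utilization, and its convergence to a constant under fixed sampling distributions are due to Lehoczky, Sha and Ding. Formula~\eqref{eq:ustar} is their test applied to the mean workload. Theorem~\ref{th:location} adds error bounds that hold for every $n$, uniformly over periods and their distributions. To our knowledge, Lemma~\ref{lem:moment}, the optimal constants of Theorem~\ref{th:width} and the expansion in Theorem~\ref{th:uniform} are new.

Bini and Buttazzo~\cite{BB} showed that the choice of task generator can bias the evaluation of schedulability tests, and gave generators for uniform shares. Karrenbauer and Rothvo\ss~\cite{KR} gave an average-case analysis of partitioned rate monotonic scheduling, in which the quantity studied is wasted processor capacity.

Our probabilistic tools are standard~\cite{BLM,vdV}. The appearance of Brownian motion with parabolic drift near the extremum of a random curve is also well known; see Daniels and Skyrme~\cite{DS}, Kim and Pollard~\cite{KP}, and Janson, Louchard and Martin-L\"of~\cite{JLM}. The last two steps in the proof of Theorem~\ref{th:uniform} follow that pattern.

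\section{Conclusions}
\label{sec:conclusions}

In the standard model, the rate monotonic threshold has an explicit location and a width of order at most $1/\sqrt n$, whatever the periods are. The worst-case constant comes from a second-moment inequality for time demand, and it is approached by a variant of the task sets that determine the Liu--Layland bound.

Some restriction on deadlines is necessary for such results. Take uniform shares, let all periods equal $1$, and give one task deadline $1/n$ and the others deadline $1$. For $0<U\le1$, deadline monotonic scheduling succeeds exactly when $Uw_1\le1/n$. This has limiting probability $1-e^{-1/U}$, so there is no sharp threshold. We leave open the optimal width when deadlines are at least a fixed fraction of periods, and the behavior of global scheduling when the number of processors is of order $n/\log n$ or larger.

\end{document}
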